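# How Much Can Longer Lists Hurt?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faenza and Vuorinen studied Serial Dictatorship with $n$ students and $n$ single-seat schools. For uniformly random lists and large $n$, they showed that lengthening all lists lowers no student's probability of being matched, and that the last student's probability tends to $1/2$ as lists grow. We keep students independent and identically distributed, allow any distribution of rankings, and determine how far both conclusions can move. List lengths are fixed while $n$ grows.

For large $d$, the largest drop in a student's match probability when lists grow from length $d$ to $d+1$ is $1-e^{-\sqrt d+O(\log d)}$. We also find the exponent for every longer length; it rises to $\sqrt{2d}$. Large drops do not require some schools to be more popular than others. There are markets in which all schools are equivalent under a symmetry, yet the last student's probability alternates between nearly $1$ and nearly $0$ any prescribed number of times as lists grow. Finally, the smallest possible probability that the last student is unmatched is $\Theta(\sqrt d\,e^{-\sqrt{2d}})$, with upper and lower bounds asymptotically a factor $\sqrt e$ apart.

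## 1 Introduction

A school district that raises the cap on the length of applications gives each student more chances. It also lets students of higher priority take more seats. Under Serial Dictatorship with truthful lists, the total number of matches cannot fall, but an individual student may lose.

Faenza and Vuorinen [2025] compared these effects position by position. They considered $n$ single-seat schools and uniformly random lists of length $d$. For large $n$, none of the first $n$ students is less likely to be matched when lists are longer (their Theorem 2.1). Student $n$ is matched with probability between $d/(2d+1)$ and $2d/(4d+1)$ (their Theorem 2.4). In their simulations the first conclusion survived unequal popularity, except when about half of the schools were rarely listed.

The entries of a real application are related to one another. A family may list schools in one neighborhood, or move from ambitious choices to safe ones. We ask what remains of the two theorems when such dependence is allowed.

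### 1.1 Our Contributions

Throughout, schools have one seat, students draw rankings independently from a common distribution, and each student submits the top of her ranking.

**1. The largest loss from longer lists.** In a large balanced market, one extra list entry can take the last student's match probability from $1-e^{-\sqrt d+O(\log d)}$ down to $e^{-\sqrt d+O(\log d)}$. We prove that no market does worse, up to the $O(\log d)$ term. Theorem 2.1 gives the exponent for every pair of lengths $\ell>d$ with $d$ large.

**2. Symmetric markets.** The example above uses schools of very different popularity. One might therefore expect the theorems of Faenza and Vuorinen to extend to markets whose schools are all alike. Theorem 2.2 shows that both fail there. The last student's probability can swing between nearly $1$ and nearly $0$ as often as we wish.

**3. The best possible probability of being matched.** Theorem 2.3 shows how far the value $1/2$ can be improved. In large balanced markets, the least possible probability that the last student is unmatched lies between $e^{-1}-o(1)$ and $e^{-1/2}+o(1)$ times $\sqrt{2d}\,e^{-\sqrt{2d}}$. The same holds for the least possible fraction of unmatched students.

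### 1.2 Organization of the Paper

Section 2 presents the discrete model, the main theorems and the constructions, including an auxiliary continuous market. Section 3 contains the proofs, and Section 4 concludes. One technical lemma is proved in Appendix A.

### 1.3 Related Literature

The closest work is that of Faenza and Vuorinen [2025]. Arnosti [2023] gives large-market formulas for lotteries with varying school popularity, capacity and list length. Mukhopadhyay et al. [2026] use his model to study the aggregate effects of a minimum list length. We know of no earlier tight bound on an individual student's loss over all distributions of rankings.

Serial Dictatorship with random lists is also greedy open-addressed hashing. Our tiered markets are multilevel hash tables, an idea of Broder and Karlin [1990]. Fotakis et al. [2005] use $O(\log^2(1/\delta))$ levels to reach load $1-\delta$. Kanizo et al. [2009] optimize such tables for a given average number of probes. Farach-Colton, Krapivin and Kuszmaul [2024] prove that the optimal worst-case expected number of probes of a greedy table at load $1-\delta$ is $\Theta(\log^2(1/\delta))$.

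These results already point to the order $e^{-\Theta(\sqrt d)}$ in Theorem 2.3, and we claim no novelty for that order. The theorem adds the constant in the exponent and the polynomial factor. Like the lower bound of Farach-Colton et al., our impossibility results sum a coupon-collector cost over many scales. The time change in Appendix A follows Faenza and Vuorinen [2025, Appendix B].

### 1.4 Notation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Logarithms are natural unless a base is shown. Students are indexed by $i$ and schools by $j$. An event holds *with high probability* if its probability tends to $1$ as $n\to\infty$ with all other parameters fixed.

## 2 Models and Results

### 2.1 A Discrete Market with Correlated Lists

*Model description.* There are $n$ schools with one seat each. A *law* is a probability distribution on the rankings of $[n]$. Students $1,2,\dots$ draw rankings independently from the law. With list length $d$, a student's list consists of her top $d$ schools. In order, each student takes the first free school on her list, if there is one.

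Let $F_i^d$ be the set of schools filled just before student $i$'s turn, and let $p_d(i)$ be the probability that she is matched. Since $F_i^d$ grows with $i$, the probability $p_d(i)$ is nonincreasing in $i$. Student $n$ is the last student of the balanced market.

*Main results.* For $\ell>d$, put
$$\Psi(x)=\tfrac12x^2+\tfrac12(x-\log\ell)_+^2,$$
and let $\Lambda=\Lambda(d,\ell)$ be the positive solution of $\Psi(\Lambda)=d$. Explicitly,
$$\Lambda=\frac c2+\sqrt{d-\frac{c^2}{4}},\qquad c=\min\{\log\ell,\sqrt{2d}\}.$$
Thus $\sqrt d\le\Lambda\le\sqrt{2d}$, and $\Lambda(d,d+1)=\sqrt d+O(\log d)$.

**Theorem 2.1.** *There is a constant $d_0$ such that the following hold for all $\ell>d\ge d_0$.*

*(a) For every $n\ge\ell$, every law and every student $i$,*
$$p_d(i)-p_\ell(i)\le1-d^{-4}e^{-\Lambda}.$$

*(b) For every sufficiently large $n$, some law satisfies*
$$p_d(n)-p_\ell(n)\ge1-d^{3}e^{-\Lambda}.$$

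Call a law *symmetric* if, for any two schools, some permutation of the schools maps the first to the second and preserves the law. Every school then occupies every rank with probability exactly $1/n$.

**Theorem 2.2.** *For every $\varepsilon>0$ and $K\in\mathbb N$, there are lengths $d_1<\dots<d_K$ and, for infinitely many $n$, a symmetric law such that*
$$p_{d_k}(n)\ge1-\varepsilon\ \text{ for odd }k,\qquad p_{d_k}(n)\le\varepsilon\ \text{ for even }k.$$

**Theorem 2.3.** *Let $\delta>0$, let $d$ be large in terms of $\delta$, and let $n$ be large in terms of $d$.*

*(a) Every law satisfies*
$$1-p_d(n)\ \ge\ \frac1n\sum_{i=1}^n\bigl(1-p_d(i)\bigr)\ \ge\ (e^{-1}-\delta)\sqrt{2d}\,e^{-\sqrt{2d}}.$$

*(b) Some law satisfies $1-p_d(n)\le(e^{-1/2}+\delta)\sqrt{2d}\,e^{-\sqrt{2d}}$.*

*The dynamics of the discrete model.* We use a folklore monotonicity property. It holds for arbitrary fixed lists, even with repeated entries.

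**Lemma 2.4.** *Appending entries to lists can only enlarge the filled set that each student faces. Deleting students can only shrink it. Changing one list changes each later filled set in at most two schools, and changes its size by at most one.*

The Efron–Stein inequality implies that a function of $i$ independent variables has variance at most $i$ if each variable affects it by at most $1$ [Boucheron et al. 2013, Chapter 3]. So, for $i\le n$, the number of unmatched students among the first $i$ is within $o(n)$ of its mean with high probability. We refer to this fact as *concentration*.

Let $\pi_j$ be the probability that school $j$ is in a student's top $d$, so that $\sum_j\pi_j=d$. Let $q_{ij}$ be the probability that student $i$ gets $j$ with list length $d$. Each school is taken at most once, so
$$\sum_{i}\sum_j q_{ij}\pi_j\le d.\tag{1}$$
A school can be taken only by a student who lists it. By independence,
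$$q_{ij}\le\pi_j\,\mathbb P(j\notin F_i^d),\qquad \mathbb P(j\notin F_{i+k}^d)\ge(1-\pi_j)^k\,\mathbb P(j\notin F_i^d).\tag{2}$$
Both impossibility results rest on these inequalities. By (2), a school that is often free $k$ students before the end, but rarely free at the end, needs $\pi_j$ well above $1/k$. Inequality (1) limits the supply of such schools.

### 2.2 A Continuous Tiered Market

A unit mass of students passes through tiers of schools of sizes $s_1,\dots,s_r$, trying one random school in each tier. A mass $A_k$ reaches tier $k$, whose *load* is $a_k$. These are defined by
$$A_1=1,\qquad a_k=A_k/s_k,\qquad A_{k+1}=A_k-s_k(1-e^{-a_k}).$$
The *waste* $W=\sum_ks_ke^{-a_k}$ is the mass of seats left empty. The *risk* $\rho=\prod_k(1-e^{-a_k})$ is the chance that the last student fails in every tier. Telescoping gives
$$s_k+\dots+s_r\le A_k+W.\tag{3}$$

**Lemma 2.5.** *Let $L$ be large, $\mu=e^{-L}$ and $2\le b\le L$. There is a tiered market, consisting of upper tiers (possibly none) followed by lower tiers, such that:*

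1. *it has at most $L(L-b)+(b^2-b)/2+O(\log L)$ tiers;*
2. *$W\le\mu\,(b+O(\log L))$ and $\rho\le\mu$;*
3. *every upper tier has load $L$;*
4. *every lower tier has size at least $\mu$, and the lower tiers have total size at most $\mu e^b+W$.*

*The implied constants are absolute.*

### 2.3 From Continuous to Discrete

Take such a market with $r\le d$ tiers, and a number $\gamma\in[W,1)$. Assign $\lfloor(1-\gamma)s_kn\rfloor$ schools to tier $k$, and call $d$ further schools *stars*. Call the remaining schools *idle*. By (3), for large $n$ this is possible and leaves at least $(\gamma-W)n$ idle schools. Let $R$ be the union of the lower tiers.

The *tiered law* is defined as follows.

- With probability $\gamma$, a student's top $d$ schools are the stars.
- Otherwise she ranks one independent uniform school from each tier, in order, followed by $d-r$ stars.
- In both cases she next ranks the remaining schools of $R$ in uniformly random order, and then all other schools.

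**Lemma 2.6.** *Under the tiered law with list length $d$, the fraction of tier $k$ that is free at student $n$'s turn tends to $e^{-a_k}$ in probability as $n\to\infty$. Consequently, $1-p_d(n)\le\gamma+\rho+o(1)$.*

### 2.4 Symmetric Markets

A *family of length $d$* specifies, for infinitely many sizes $n$, a symmetric distribution on lists of $d$ distinct schools of $[n]$. Completing each list uniformly at random gives a symmetric law.

Let $Q$ be one of these sizes. A *$Q$-extension* is a family of greater length with the following form. Its schools are partitioned into *districts* of $Q$ schools. The first $d$ entries of a list are obtained by choosing a uniform district and drawing from the original distribution inside it.

**Lemma 2.7.** *Fix a family and $\varepsilon\in(0,1)$. For each of its sufficiently large sizes $Q$:*

*(a) some $Q$-extension, of length $\ell$ say, has $p_\ell(n)\ge1-4\varepsilon$ for all its sizes $n$;*

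*(b) some $Q$-extension, of length $\ell'$ say, has $p_{\ell'}(n)\le4\varepsilon$ for all its sizes $n$.*

Part (b) is the main step. We amplify chance differences in demand until the vacancy counts of the districts spread over many orders of magnitude. Longer lists then fill nearly every district. The remaining seats sit in so few districts that the last student is unlikely to list any of them.

### 2.5 Implications and Discussion

By Theorem 2.3, the shortest length at which some law matches all but a fraction $\delta$ of a large balanced market is
$$\tfrac12\log^2\tfrac1\delta+\log\tfrac1\delta\,\log\log\tfrac1\delta+O\bigl(\log\tfrac1\delta\bigr).$$
Symmetric laws need length $\Omega(1/\delta)$. Indeed, at least $k=\lfloor n/d\rfloor$ schools are free when $k$ students remain. By (2), the expected unmatched fraction is at least $(k/n)(1-d/n)^k\to1/(ed)$.

Our examples concern students near the end of the order, and this is unavoidable. If $p_d(n)\ge1-\varepsilon$, then Lemma 2.4 gives $\sum_{i\le n}(1-p_\ell(i))\le\varepsilon n$. So at most $2\varepsilon n$ of the first $n$ students have $p_\ell(i)\le1/2$. The lengths in Theorem 2.2 are also very large, and we have not tried to reduce them.

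## 3 Proofs of Main Results

### 3.1 Monotonicity and the Tiered Market

*Proof of Lemma 2.4.* Suppose two runs have filled sets $F\subseteq G$, and the next student's list in the first run is a prefix of her list in the second. If she takes $j$ in the first run, all schools she ranks above $j$ lie in $G$. So $j$ is filled after her turn in the second run too, and the inclusion persists. Treating a deleted student as one with an empty list, we obtain the first two claims.

If her two lists coincide and she is matched in the second run, she is matched in the first. Hence $|G\setminus F|$ does not grow. Deleting one student therefore removes at most one school from each later filled set. For the last claim, compare both versions of the changed list with the run in which that student is deleted. ∎

*Proof of Lemma 2.5.* Put $x_k=\log(A_k/\mu)$, so $x_1=L$. A tier of load $a\ge2$ lowers $x_k$ by
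$$\Delta(a)=-\log\Bigl(1-\frac{1-e^{-a}}a\Bigr)=\frac1a+\frac1{2a^2}+O(a^{-3}),$$
and $1/(2a)\le\Delta(a)<1$. We add tiers in three stages.

While $x_k>b$, add an upper tier of load $L$. Since $\Delta(L)\ge1/L$ for large $L$, there are at most $L(L-b)+1$ such tiers. They absorb a mass of at most $1$, so their waste is at most $\mu/(1-\mu)$.

Next, while $x_k\ge2$, add a lower tier of load $x_k$. Its size is $\mu e^{x_k}/x_k\ge\mu$, and its waste is $\mu/x_k$. Over this stage,
$$\sum_k x_k^{-2}\le2\sum_k\frac{x_k-x_{k+1}}{x_k}\le2\int_1^L\frac{dx}x=2\log L.$$
With $\Phi(x)=(x^2-x)/2$, the expansion of $\Delta$ gives
$$1=\Phi(x_k)-\Phi(x_{k+1})+O(x_k^{-2}),\qquad \frac1{x_k}=x_k-x_{k+1}+O(x_k^{-2}).$$
Summing shows that this stage has at most $\Phi(b)+O(\log L)$ tiers and waste at most $\mu(b+O(\log L))$.

Now $A_k<e^2\mu$. Add $\lceil\log_2L\rceil+3$ lower tiers of size $e^2\mu$, which waste $O(\mu\log L)$. The first has load at most $1$, and a load $a$ is followed by the load $a-1+e^{-a}\le a^2/2$. The last load is therefore at most $2^{1-4L}\le\mu$, which bounds $\rho$. The bound on the total size of the lower tiers follows from (3). ∎

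*Proof of Lemma 2.6.* We show by induction that, with high probability, $(1-\gamma)A_kn+o(n)$ of the first $n-1$ students reach tier $k$. For $k=1$ this is the law of large numbers.

Which students reach tier $k$ is independent of all tier-$k$ entries. So these students choose independent uniform schools in a tier of size $(1-\gamma)s_kn+O(1)$. The fraction of schools that nobody chooses tends to $e^{-a_k}$ in probability. All other schools accept one student each, which gives the claim for $k+1$. Student $n$'s entries are independent of the state and of each other, and the bound on $p_d(n)$ follows. ∎

### 3.2 Discrete Market: The Loss from Longer Lists

*Proof of Theorem 2.1(a).* Put
$$B=\Lambda+1,\qquad\eta=e^{-B},\qquad\varepsilon=\eta/d^3.$$
Since $\varepsilon\ge d^{-4}e^{-\Lambda}$, it suffices to rule out a student $N$ with $p_d(N)\ge1-\varepsilon$ and $p_\ell(N)\le\varepsilon$. Suppose there is one. Run both lengths on the same rankings, and write $F_i=F_i^d\subseteq G_i=F_i^\ell$. Implied constants in this proof are absolute.

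**Step 1: basic estimates.** Let $U$ be the number of students before $N$ who are unmatched with short lists. Then $\mathbb EU\le\varepsilon N$. The size of $G_i\setminus F_i$ is at most the number of such students before $i$, so
$$\mathbb E|G_i\setminus F_i|\le\varepsilon N\qquad(i\le N).\tag{4}$$
If $U=0$, then $F_N=G_N$ and student $N$ cannot lose from longer lists. Hence
$$\varepsilon N\ge\mathbb P(U>0)\ge1-2\varepsilon\ge\tfrac12.$$
Put $z_j=\mathbb P(j\notin G_N)$. Counting the schools outside $G_N$ in student $N$'s top $d$ gives
$$\sum_j\pi_jz_j\le d\,p_\ell(N)\le d\varepsilon.\tag{5}$$

**Step 2: few students use the extra entries.** Say that student $i$ *spills* if her top $d$ lies in $G_i$. Let $i=N-k$. Consider those students among $i,\dots,N-1$ whose top $d$ lies in $G_i$. Their expected number is $k\,\mathbb P(i\text{ spills})$. With short lists, each of them is unmatched or takes a school of $G_i\setminus F_i$. So there are at most $U$ of them, and
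$$\mathbb P(i\text{ spills})\le\min\{1,\varepsilon N/k\}.$$

Let $H=\lceil4B\rceil$. Summing over $k$, the expected number of spilling students before student $N+H$ is at most
$$\varepsilon N\bigl(1+\log(1/\varepsilon)\bigr)+H=O(\sqrt d\,\varepsilon N).$$
Call a school *touched* if it is on the long list of one of these students, and let $t_j=\mathbb P(j\text{ is touched})$. Then
$$\sum_jt_j=O(\ell\sqrt d\,\varepsilon N).\tag{6}$$

**Step 3: late students must get popular schools.** For $\eta N\le k<N$, define
$$\alpha(k)=\begin{cases}\log\bigl(k/(\eta N)\bigr),&k<\ell\eta N,\\ B,&k\ge\ell\eta N.\end{cases}$$
Fix such an integer $k$. Put $i=N-k$ and $J=\{j:\pi_j\le\alpha(k)/k\}$. We claim that
$$\sum_{j\in J}q_{ij}=O(d^{-2}).\tag{7}$$
Since $k\ge d^3/2$ and $\alpha(k)\le B=O(\sqrt d)$, every $j\in J$ has $(1-\pi_j)^{-k}\le2e^{\alpha(k)}$.

Suppose first that $k<\ell\eta N$. For $j\in J$, (2) gives
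$$\mathbb P(j\notin F_i)\le2e^{\alpha(k)}\bigl(z_j+\mathbb P(j\in G_N\setminus F_N)\bigr).$$
By (2), (4) and (5),
$$\sum_{j\in J}q_{ij}\le\frac{2k}{\eta N}\Bigl(d\varepsilon+\frac Bk\,\varepsilon N\Bigr)\le\frac{2(d+B)}{d^3}.$$

Now suppose that $k\ge\ell\eta N$, and fix $j\in J$. Form an auxiliary run with long lists. It consists of students $1,\dots,i-1$, followed by the first $k$ later students whose top $d$ avoids $j$. Their rankings are distributed as those of students $1,\dots,N-1$, conditioned on an event of probability $(1-\pi_j)^k$. So $j$ stays free throughout this run with probability at most $2z_j/\eta$.

Let $\mathcal E$ be the event that at most $H$ of the students $i,\dots,N+H-1$ have $j$ in their top $d$. The expected number of such students is at most $(k+H)B/k\le H/2$. Hence $\mathbb P(\mathcal E)\ge1/2$, and $\mathcal E$ is independent of $G_i$.

Suppose that $\mathcal E$ holds, $j\notin G_i$, and $j$ is not touched. The auxiliary run then uses only students before $N+H$. Any student who takes $j$ in that run must find her whole top $d$ filled. By Lemma 2.4 she also spills in the original run, which would make $j$ touched. So $j$ stays free in the auxiliary run. It follows that
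$$\tfrac12\mathbb P(j\notin G_i)-t_j\le2z_j/\eta,$$
and therefore
$$\mathbb P(j\notin F_i)\le\mathbb P(j\in G_i\setminus F_i)+2t_j+4z_j/\eta.$$
By (2), (4), (5) and (6),
$$\sum_{j\in J}q_{ij}\le\frac B{\ell\eta N}\,O(\ell\sqrt d\,\varepsilon N)+\frac{4d\varepsilon}\eta=O(d^{-2}).$$
This proves (7).

**Step 4: there are too few popular schools.** Student $N-k$ is matched with probability at least $1-\varepsilon$ under short lists. By (7), she gets a school with $\pi_j>\alpha(k)/k$ with probability at least $1-1/d$. So (1) gives
$$d\ge\Bigl(1-\frac1d\Bigr)\sum_{\eta N\le k<N}\frac{\alpha(k)}k.$$
The function $\alpha(x)/x$ has at most three monotone pieces and is bounded by $2B/d^3$. Thus the sum is within $1$ of the corresponding integral. With $c=\min\{\log\ell,B\}$, that integral is
$$\tfrac12c^2+B(B-c)=\Psi(B)\ge\Psi(\Lambda)+\Lambda\ge d+\sqrt d.$$
For large $d$ this is a contradiction. ∎

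*Proof of Theorem 2.1(b).* Apply Lemma 2.5 with $L=\Lambda-1$ and $b=\min\{L,\log\ell\}$. The number of tiers is at most
$$\Psi(L)+O(\log L)\le d-L+O(\log L)\le d.$$
Use the tiered law with $\gamma=d^2\mu$. For large $d$ we have $W=O(\sqrt d\,\mu)<\gamma<1/2$. Lemma 2.6 gives
$$1-p_d(n)\le(d^2+1)\mu+o(1).\tag{8}$$

Now use lists of length $\ell$. For large $n$ they contain no idle school. So at least $(\gamma-W)n-1\ge d^2\mu n/2$ of the first $n-1$ students are unmatched. We show that this forces $R$ to be almost full.

By Lemma 2.5, $|R|\le2\mu\ell n$. Hence
$$h:=\frac{|R|}{\ell-d}\le2(d+1)\mu n.$$
Suppose $R$ has $v$ free seats. A student whose top $d$ is full misses all of them with probability at most $(1-v/|R|)^{\ell-d}\le e^{-v/h}$. Consider the number of students left unmatched while $R$ has exactly $v$ free seats. Given the earlier history, it is dominated by a geometric variable of mean $1/(e^{v/h}-1)$.

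Put $v_0=\lceil\mu^2h\rceil$. The number left unmatched while $R$ has more than $v_0$ free seats is then dominated by a sum of independent geometric variables. For fixed $d$ and $\ell$, this sum has variance $O(n)$. Its mean is at most
$$\int_{\mu^2h}^\infty\frac{dv}{e^{v/h}-1}=-h\log(1-e^{-\mu^2})\le(2L+1)h\le\frac{d^2\mu n}4.$$
So with high probability $R$ has at most $v_0$ free seats at student $n$'s turn.

We bound her chances part by part.

- The stars are all filled with high probability.
- The upper tiers evolve exactly as with short lists. By Lemma 2.6 they contribute at most $d\mu+o(1)$.
- The lower-tier entries in her top $d$ contribute at most $v_0/\lfloor\mu n/2\rfloor+o(1)\le\mu+o(1)$.
- Her last $\ell-d$ entries contribute at most $(\ell-d)v_0/(|R|-d)+o(1)=\mu^2+o(1)$.

Hence $p_\ell(n)\le(d+2)\mu+o(1)$. Together with (8) and $\mu=e^{1-\Lambda}$, this proves the claim for large $d$. ∎

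### 3.3 Discrete Market: The Best Probability of Being Matched

*Proof of Theorem 2.3(a).* The first inequality holds because $p_d$ is nonincreasing. Put $y_j=\mathbb P(j\notin F_{n+1}^d)$. Empty seats and unmatched students are equally numerous, so the quantity to bound is
$$\varepsilon:=\frac1n\sum_{i\le n}(1-p_d(i))=\frac1n\sum_jy_j.$$

Set $L=\sqrt{2d}+1$, $\mu=e^{-L}$, $K=\log d$ and $u_0=\mu e^{2K}$. Define $\varphi(u)=\log(u/\mu)/u$ for $u_0\le u\le1$, and $\varphi(u)=0$ for $u<u_0$. Then
$$\max\varphi=2Ke^{-2K}/\mu,\qquad\int_0^1\varphi=\tfrac12L^2-2K^2.$$

Write $u_i=(n+1-i)/n$ and $w_j=n\pi_j$. Multiply the inequality $\varphi(u_i)\le w_j+(\varphi(u_i)-w_j)_+$ by $q_{ij}/n$ and sum. By (1) and (2),
$$\frac1n\sum_{i\le n}p_d(i)\varphi(u_i)\le d+\frac1n\sum_jy_jI_n(w_j),\tag{9}$$
where $I_n(w)=0$ for $w\ge\max\varphi$, and otherwise
$$I_n(w)=\frac1n\sum_{i\le n}w\,(1-w/n)^{-nu_i}\,(\varphi(u_i)-w)_+.$$
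As $n\to\infty$, these Riemann sums converge, uniformly in $w$, to
$$I(w)=\int_{u_0}^1we^{wu}(\varphi(u)-w)_+\,du.$$

For $w>0$, substitute $s=wu$ and put $z=\log(u/\mu)-s$. Then
$$\mu I(w)=\int_{wu_0}^{w}z_+e^{-z}\,ds.$$
Where $s\ge K$, we have $dz/ds\le-(1-1/K)$, so this part contributes at most $K/(K-1)$. Where $s<K$, we have $z\ge K$, so this part contributes at most $K^2e^{-K}$.

The left side of (9) is at least $\frac1n\sum_i\varphi(u_i)-\varepsilon\max\varphi$. So for $n$ large in terms of $d$ alone,
$$\tfrac12L^2-2K^2-d-1\le\frac\varepsilon\mu\Bigl(\frac K{K-1}+K^2e^{-K}+2Ke^{-2K}\Bigr).$$
As $d\to\infty$, the left side is $(1-o(1))\sqrt{2d}$ and the bracket tends to $1$. Since $\mu=e^{-1}e^{-\sqrt{2d}}$, the claim follows. ∎

*Proof of Theorem 2.3(b).* Apply Lemma 2.5 with $b=L=\sqrt{2d}+\frac12-d^{-1/4}$. The number of tiers is at most $d-\sqrt2\,d^{1/4}+O(\log d)\le d$. Use the tiered law with $\gamma=W$. For large $n$, Lemma 2.6 gives
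$$1-p_d(n)\le(L+O(\log L))e^{-L}=(e^{-1/2}+o(1))\sqrt{2d}\,e^{-\sqrt{2d}},$$
where $o(1)$ refers to $d\to\infty$. ∎

### 3.4 Symmetric Markets

*Proof of Theorem 2.2.* We first check that an extension nearly preserves what has already been achieved. Take a family of length $d$, a size $Q$ and a length $d'\le d$. In the market on $Q$ schools, a fresh list contains the school taken by student $i$ with probability at most $d/Q$. Hence
$$0\le p_{d'}(i)-p_{d'}(i+1)\le d/Q.$$

With list length $d'$, a $Q$-extension is a disjoint union of copies of this market. Student $n$ has position $X+1$ in her district, where $X\sim\mathrm{Bin}(n-1,Q/n)$ and $\mathbb E|X+1-Q|\le2\sqrt Q$. Her match probability is therefore within $2d/\sqrt Q$ of the original $p_{d'}(Q)$.

Start with uniform lists of length $1$. Apply parts (a) and (b) of Lemma 2.7 alternately, $K$ times in all, with parameter $\varepsilon/8$. Each time, take $Q$ so large that $2d/\sqrt Q\le\varepsilon/(2K)$. The final family has the required properties. ∎

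It remains to prove Lemma 2.7. Let the given family have length $d$, and let $\nu=n/Q$ be the number of districts. Both constructions below are invariant under permuting the districts, and under applying a symmetry of the original distribution inside a district. So they are symmetric.

*Proof of Lemma 2.7(a).* A student chooses a uniform district and draws $d$ schools in it from the original distribution. She then lists the rest of that district in uniformly random order. With probability $\varepsilon$, she next lists a uniformly chosen other district, in uniformly random order. Otherwise she next lists $Q$ distinct uniform schools from outside her first district. The length is $2Q$.

A district chosen first by $Q$ students is full. Among the first $\lfloor n-n/\sqrt Q\rfloor$ students, the numbers who choose two given districts first converge to independent Poisson variables of mean $Q-\sqrt Q$. For large $Q$, the central limit theorem shows that each is at least $Q$ with probability greater than $1/7$.

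For large $n$, every later student is therefore unmatched with probability at least $\varepsilon/49$. By concentration, with high probability at least $\varepsilon n/(50\sqrt Q)$ seats are free at student $n$'s turn. Thus
$$1-p_{2Q}(n)\le\varepsilon+e^{-\varepsilon\sqrt Q/50}+o(1),$$
which is at most $4\varepsilon$ for large $Q$ and $n$. ∎

For part (b), define a *batch* as follows. Choose a uniform district, draw $d$ schools in it from the original distribution, and append $m$ further distinct uniform schools of that district. A *base list* is the concatenation of $\beta$ independent batches. For now we allow a district to occur more than once in a list. Put
$$\theta=\frac{\varepsilon Q}{\beta(m+d)}.$$

**Lemma 3.1.** *For every sufficiently large size $Q$, there are $m,\beta$ and $t_0\in(0,Q)$ such that the following hold as $\nu\to\infty$ when all students use base lists. Here $i_0=\lfloor t_0\nu\rfloor$.*

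*(i) The expected number of unmatched students among the first $i_0$ is at most $(\theta/3+o(1))\nu$.*

*(ii) For every $s\in[Q]$, a given district has at least $s$ free seats after these students with probability at most $\varepsilon\theta/s+o(1)$.*

The proof is in Appendix A.

*Proof of Lemma 2.7(b).* In *run $k$*, each student follows her base list with $k$ independent uniform districts, each listed in full in uniformly random order. Couple the runs so that the lists of run $k$ extend those of run $k-1$. Let $U_k$ be the expected number of unmatched students among the first $n-1$ in run $k$.

At student $i$'s turn, at most a fraction $(i-1)/n$ of the districts are full. Hence $U_k\le n/(k+1)$. Let $k\ge0$ be the least integer with $U_k\le\theta\nu$. Then $k\le Q/\theta$, so we may restrict to infinitely many $n$ that share the same $k$.

In run $k$, the expected number of free schools at student $n$'s turn is $U_k+1$. A given school is on her base list with probability at most $\beta(m+d)/n=\varepsilon/(\theta\nu)$. So her base list contains a free school with probability at most $\varepsilon+o(1)$.

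If $k\ge1$, we must also consider her $k$ appended districts. By minimality, $U_{k-1}>\theta\nu$. By Lemmas 2.4 and 3.1(i), the first $i_0$ students contribute at most $(\theta/3+o(1))\nu$ to $U_{k-1}$. By concentration, with high probability at least $\theta\nu/2$ of the students $i_0+1,\dots,n-1$ are unmatched in run $k-1$.

By Lemma 2.4, each of these students visits all $k$ of her appended districts in run $k$. So with high probability, students $i_0+1,\dots,n-1$ make at least $M=\lfloor k\theta\nu/2\rfloor$ visits to appended districts.

Reveal each appended district only when it is visited. The districts visited from student $i_0+1$ onward then form an independent uniform sequence, independent of the first $i_0$ lists. Fix a district. Let $Z\sim\mathrm{Bin}(M,1/\nu)$ count its occurrences among the first $M$ visits. Let $V$ be its number of free seats after $i_0$ students in run $0$.

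In run $k$ it has at most $V$ free seats at that point, and every visit fills one if any remains. By Lemma 3.1(ii), the probability that it has a free seat at student $n$'s turn is at most
$$\mathbb P(V\ge Z+1)+o(1)\le\varepsilon\theta\,\mathbb E\frac1{Z+1}+o(1)\le\frac{\varepsilon\theta\nu}{M+1}+o(1)\le\frac{2\varepsilon}k+o(1).$$
A union bound shows that student $n$ is matched with probability at most $3\varepsilon+o(1)$.

Finally, condition each list on its $\beta+k$ districts being distinct. This removes repeated entries and preserves both symmetry and the distribution of the first $d$ entries. Under a suitable coupling, each list changes with probability $O(1/n)$. By Lemma 2.4, the filled set at student $n$'s turn changes in $O(1)$ schools in expectation. Each school is on her list with probability $O(1/n)$, so her match probability changes by $O(1/n)$. It is at most $4\varepsilon$ for large $n$. ∎

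## 4 Conclusions

Balance between supply and demand does not protect individual students from longer lists, even when students are identically distributed and all schools are alike. Over all laws, we have determined the exponent of the largest possible loss. We have also determined, up to a constant factor, the least possible probability that the last student is unmatched.

Two questions remain open. The first is whether the constant $e^{-1/2}$ of the tiered law in Theorem 2.3 is optimal. The second is whether some $c>0$ makes longer lists harmless to the first $cn$ students under every symmetric law. Theorem 2.2 rules out $c=1$.

## References

N. Arnosti. 2023. Lottery design for school choice. *Management Science* 69(1), 244–259.

S. Boucheron, G. Lugosi and P. Massart. 2013. *Concentration Inequalities: A Nonasymptotic Theory of Independence.* Oxford University Press.

A. Z. Broder and A. R. Karlin. 1990. Multilevel adaptive hashing. In *Proceedings of SODA.*

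Y. Faenza and A. Vuorinen. 2025. Longer lists yield better matchings. arXiv:2506.06217.

M. Farach-Colton, A. Krapivin and W. Kuszmaul. 2024. Optimal bounds for open addressing without reordering. In *Proceedings of FOCS.* arXiv:2501.02305.

D. Fotakis, R. Pagh, P. Sanders and P. Spirakis. 2005. Space efficient hash tables with worst case constant access time. *Theory of Computing Systems* 38(2), 229–248.

Y. Kanizo, D. Hay and I. Keslassy. 2009. Optimal fast hashing. In *Proceedings of IEEE INFOCOM.*

R. Mukhopadhyay, C. Strasser Ceballos, A. Plantureux, C. Kern and J. Stoyanovich. 2026. Rules, choice, and chance: A welfare evaluation framework for student-school matching. arXiv:2611.11514.

N. C. Wormald. 1995. Differential equations for random processes and random graphs. *Annals of Applied Probability* 5(4), 1217–1235.

## A Missing Proofs

*Proof of Lemma 3.1.* Set
$$C=\frac{18}\varepsilon,\qquad\sigma=\frac{1664\,Ce^{8d}}{\varepsilon^2},\qquad m=\lceil\sigma\sqrt Q\,\rceil,\qquad h=\frac{Q-d}m.$$
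Then $h\le\sqrt Q/\sigma$ and $h\sim\sqrt Q/\sigma$. In Steps 1–3, asymptotics refer to $Q\to\infty$ with $d$ and $\varepsilon$ fixed.

**Step 1: one district.** Let a single district receive batches at the times of a rate-one Poisson process. Each batch takes its first free school, if any. Let $S_\tau$ be the set of free schools at time $\tau$. Let $u(\tau)$ be the probability that a fresh batch in this district meets $S_\tau$. The function $u$ is positive and nonincreasing.

Let $f(v)$ be the probability that a uniform $m$-subset of $Q-d$ objects meets a given set of $v$ of them, with $f(v)=1$ for $v>Q-d$. Then $f$ is nondecreasing, $f(1)=1/h$, and
$$\frac v{h+v}\le1-e^{-v/h}\le f(v)\le\min\{1,v/h\}.\tag{10}$$

Suppose $|S_\tau|=v$. By symmetry, the first $d$ entries of a batch meet $S_\tau$ with probability at most $dv/Q$. If they miss it, the remaining entries meet it with probability $f(v)$. So the rate at which $|S_\tau|$ drops is at least $f(v)$ and at most
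$$f(v)+\frac{dv}Qe^{-v/h}\le\Bigl(1+\frac dm\Bigr)f(v).$$

Let $V_\tau$ be the Markov chain that starts at $Q$ and moves from $v$ to $v-1$ at rate $f(v)$. Two such decreasing counts can be coupled so that, whenever they are equal, the faster one jumps if the slower one does. Hence, in the stochastic order,
$$V_{(1+d/m)\tau}\ \le\ |S_\tau|\ \le\ V_\tau.\tag{11}$$

**Step 2: a change of measure.** We use a Doob transform. Let $\tilde V$ start at $Q$ and move down at rate $\tilde f(v)=f(v)-1/h$, so that it is absorbed at $1$. Put
$$g(v)=\prod_{x=2}^v\frac{f(x)}{\tilde f(x)},\qquad\Gamma(\tau)=g(Q)e^{-\tau/h}.$$
For $v\ge1$,
$$\mathbb P(V_\tau=v)=\frac{\Gamma(\tau)}{g(v)}\,\mathbb P(\tilde V_\tau=v),\tag{12}$$
because both sides solve the forward equations of $V$ with the same initial values.

For $v\ge2$, (10) gives $(1-1/v)(1-2/h)\le\tilde f(v)/f(v)\le1-1/v$. So for large $h$,
$$g(v)\ge v\ \ (v\ge1),\qquad g(v)\le8v\ \ (1\le v\le h),\qquad\tilde f(v)\ge\frac v{3(h+v)}\ \ (v\ge2).\tag{13}$$

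Let $\bar\tau$ be the expected time for $\tilde V$ to enter $[1,h]$. By (13), $\bar\tau\le6Q$. Since $\tilde f(v)\le(v-1)/h$, the expected time to reach $1$ is at least $\bar\tau+h\log\lfloor h\rfloor$. Both times have variance at most $\sum_{v=2}^Q9(1+h/v)^2=O(Q)$. Define
$$\tau_0=\bar\tau+\tfrac14h\log h,\qquad\tau_1=\bar\tau+\tfrac12h\log h\le7Q.$$
Since $h\log h/\sqrt Q\to\infty$, Chebyshev's inequality gives
$$\mathbb P(\tilde V_{\tau_0}>h)=o(1),\qquad\mathbb P(\tilde V_{\tau_1}=1)=o(1).\tag{14}$$

For $2\le v\le h$, the function $\tau\mapsto\tilde f(v)\mathbb P(\tilde V_\tau=v)$ is the density of the time at which $\tilde V$ leaves $v$. That time is a sum of at least $Q/2$ independent exponential variables with rates at most $1$. By Fourier inversion, its density is at most
$$\frac1{2\pi}\int_{\mathbb R}(1+\xi^2)^{-Q/4}\,d\xi\le\frac1{2\pi}\int_{\mathbb R}\frac{d\xi}{1+Q\xi^2/4}=\frac1{\sqrt Q}.$$
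With (13), this yields
$$\mathbb P(\tilde V_\tau=v)\le\frac6{\sigma v}\qquad(2\le v\le h).\tag{15}$$

**Step 3: choosing the number of batches.** For $\tau\le\tau_1$ we have $(1+d/m)\tau\le\tau+8dh$. By (11), $u(\tau)\ge\mathbb Ef(V_{\tau+8dh})$. Also, $f(v)/g(v)\ge1/(16h)$ for $1\le v\le h$. So (12) and (14) give
$$u(\tau)\ge\kappa\,e^{(\tau_1-\tau)/h}\quad(\tau_0\le\tau\le\tau_1),\qquad\text{where }\ \kappa=\frac{\Gamma(\tau_1)}{32e^{8d}h}.\tag{16}$$

In particular $\kappa\le1$. Take $\beta=\lceil C/\kappa\rceil$, so that $C\le\beta\kappa\le2C$. Since $m\ge d$, we have $\theta\ge\varepsilon h/(2\beta)$. By (16) and the monotonicity of $u$,
$$\frac1\beta\int_0^{\tau_1}e^{-\beta u(\tau)/2}\,d\tau\le\frac1\beta\Bigl(7Qe^{-Ch^{1/4}/2}+h\int_0^\infty e^{-Ce^x/2}\,dx\Bigr)\le\frac{3h}{C\beta}\le\frac\theta3.\tag{17}$$

Moreover, $\Gamma(\tau_1)=32e^{8d}h\kappa\le128\,Ce^{8d}\theta/\varepsilon$. By (11)–(15), uniformly in $s\in[Q]$,
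$$s\,\mathbb P(|S_{\tau_1}|\ge s)\le\Gamma(\tau_1)\Bigl(o(1)+\sum_{v\ge s}\frac{6s}{\sigma v^2}\Bigr)\le\frac{13\,\Gamma(\tau_1)}\sigma\le\varepsilon\theta.\tag{18}$$
The $o(1)$ term accounts for the states $v=1$ and $v>h$.

**Step 4: the whole market.** Now fix $Q$ and let $\nu\to\infty$. We use the following case of the differential equation method [Wormald 1995]. Let $Y^\nu(i)$ be Markov chains of fixed dimension with uniformly bounded increments. Suppose $Y^\nu/\nu$ lies in the probability simplex and starts at $y_0$, and the expected increment is $D(Y^\nu(i)/\nu)$ for a polynomial map $D$. If the solution of $y'=D(y)$, $y(0)=y_0$, stays in the simplex, then $Y^\nu(\lfloor t\nu\rfloor)/\nu\to y(t)$ in probability for every $t\ge0$.

Let $Y_S^\nu(i)$ count the districts whose set of free schools is $S\subseteq[Q]$ after $i$ students. Let $\mathcal G$ be the generator of $S_\tau$. Let $\bar u(y)$ be the success probability of one batch in state $y$, which is linear in $y$. Failed batches leave the state unchanged, so
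$$D(y)=\Bigl(\sum_{r=0}^{\beta-1}(1-\bar u(y))^r\Bigr)\,y\,\mathcal G.$$
Hence $y(t)$ is the distribution of $S_{\tau(t)}$, where
$$\tau(0)=0,\qquad\tau'=\frac{1-(1-u(\tau))^\beta}{u(\tau)}\ge1.$$
Define $t_0$ by $\tau(t_0)=\tau_1$. The districts are exchangeable, so (18) proves claim (ii).

The limiting number of unmatched students per district is $t-Q+\mathbb E|S_{\tau(t)}|$, whose derivative in $t$ is $(1-u)^\beta$. Changing variables, and using $x/(e^x-1)\le e^{-x/2}$ and (17), we get
$$t_0-Q+\mathbb E|S_{\tau_1}|=\int_0^{\tau_1}\frac{u(1-u)^\beta}{1-(1-u)^\beta}\,d\tau\le\int_0^{\tau_1}\frac u{e^{\beta u}-1}\,d\tau\le\frac\theta3.$$
This proves claim (i).

Finally, a batch contains each school of its district with probability $(m+d)/Q$. By (16),
$$\mathbb E|S_{\tau_1}|\ge\frac{Q\,u(\tau_1)}{m+d}\ge\frac{QC}{\beta(m+d)}=\frac{C\theta}\varepsilon>\frac\theta3.$$
Together with the previous display, this gives $t_0<Q$. ∎
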